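# Generative Flow Networks beyond Trees: a Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viewed as a recurrent Markov chain, a Generative Flow Network (GFlowNet) may contain cycles, reach an object along many trajectories, and use far more states than there are objects. An autoregressive model, whose state graph is a tree, has none of these freedoms. We determine what they are worth when the flows must be computed by a network of limited size. Cycles can always be removed at polynomial cost. The cost of passing to a tree is governed by the *dilution* $\rho$, the ratio between the reward of a trajectory and the smallest flow along it. Every GFlowNet can be converted into a tree with an overhead of $\sqrt\rho$, up to polynomial factors, and this is optimal for black-box conversions. In particular, relative to an oracle, GFlowNets that add one element at a time to a set are exponentially more compact than every autoregressive model, whatever its ordering, tokenization or training. On the same targets, no learned Metropolis–Hastings proposal of moderate size can replace the intermediate states.

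## 1 Introduction

GFlowNets sample from a distribution $\pi(x)=R(x)/Z$ by building an object $x$ through a sequence of decisions. They were introduced to handle the case where several sequences lead to the same object (Bengio et al., 2021). Deleu and Bengio (2023) recast them as recurrent Markov chains. Their formulation does not require acyclicity, and it identifies a state space larger than the sample space as a key difference from standard Markov chain Monte Carlo (MCMC). None of this matters for flows stored in a table, since every distribution on a finite set is generated by a tree. The question is whether it matters for compact networks, when a competing model may choose its own state space.

We answer this question with matching upper and lower bounds. Cycles add no representational power beyond polynomial factors (Theorem 2.3). Multiple trajectories can help only if the flow is spread thinly and then gathered again. If typical trajectories ending at $x$ use only edges of flow at least $R(x)/\rho$, then the GFlowNet can be replaced by a tree with overhead $\sqrt\rho$ (Theorem 2.5). There are GFlowNets with exponentially large $\rho$ for which this overhead is necessary, and for which even a partial reduction of the state space has exponential cost (Theorem 3.1).

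These results concern representation, and make no claim about the convergence of training. The upper bounds hold for all networks. The lower bounds are unconditional in a black-box model, where the competitor can call the reward and the original network, and its parameters may depend arbitrarily on both.

## 2 Compact Generative Flow Networks

We write $[M]=\{0,\dots,M-1\}$ and $a_+=\max(a,0)$. The letters $c,C$ denote positive absolute constants.

### 2.1 Flows over a recurrent state graph

Let $\mathcal S$ be a finite set of bit strings containing an initial state $s_0$ and the sample space $\mathcal X$. As in Deleu and Bengio (2023), the terminal state is merged with $s_0$.

**Definition 2.1 (GFlowNet).** A *GFlowNet* assigns non-negative integer flows $F(s\to s')$ to pairs of states. It satisfies $F(x\to s_0)=R(x)$ for $x\in\mathcal X$, and no other flow enters $s_0$. The *edges* are the pairs of positive flow. Let $F_{\rm in}(s)$ and $F_{\rm out}(s)$ be the total flows entering and leaving $s$. The GFlowNet has

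- *size* $\sigma$ if a Boolean circuit with at most $\sigma$ wires, called its *network*, lists on input $s$ the edges leaving $s$ and, for $s\ne s_0$, those entering $s$, with their flows;
- *length* $L$ if $\sum_eF(e)\le LZ$;
- *defect* $\delta$ if $\sum_s\big(F_{\rm in}(s)-F_{\rm out}(s)\big)_+\le\delta Z$;
- *width* $N$ if the edges outside some set of $N$ edges have total flow at most $\delta Z$.

Rewards may be multiplied by a common factor, so integrality only expresses finite precision. The defect is zero exactly when the flow-matching conditions hold. A *trajectory* starts at $s_0$ and moves according to
$$P_F(s,s')=\frac{F(s\to s')}{\max\{F_{\rm in}(s),F_{\rm out}(s)\}},$$
aborting with the remaining probability. It terminates at $x$ when it takes the edge $x\to s_0$. We write $P_F^\top(x)$ for the probability of this event.

The following elementary bound shows that the defect controls the sampling error. See Morozov et al. (2025) for exact flows, and Brunswic (2026) for what training losses certify.

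**Lemma 2.2.** *A trajectory traverses each edge $e$ at most $F(e)/Z$ times in expectation. Its expected length is at most $L$, it aborts with probability at most $\delta$, and $P_F^\top\le\pi$ pointwise.*

**Trees.** A GFlowNet is *acyclic* if every cycle passes through $s_0$. It is a *tree* if every state other than $s_0$ has at most one parent. Any autoregressive model, with any computable tokenizer and detokenizer, gives a tree. Its states are prefixes, its flows are proportional to their probabilities, and the canonical token sequence of $x$ is the parent of $x$. Up to rounding, its defect is its total variation error, with non-canonical sequences counted as failures. Adaptive orderings are included. The essential requirement is that the trajectory of $x$ can be computed from $x$, which is how such a model evaluates its likelihood.

### 2.2 Removing the cycles

Cycles can be subtracted from any finite flow, and regularizers have been designed to do so during training (Brunswic et al., 2024; Morozov et al., 2025). Subtraction gives no bound on the size of the resulting network. Such a bound can be obtained by changing the state space.

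> **Theorem 2.3.** *Consider a GFlowNet of size $\sigma$, length $L$, defect $\delta\in(0,1/2]$ and width $N$. The same target has an acyclic GFlowNet of size $\mathrm{poly}(\sigma,L,1/\delta)$, length $O(\log(N/\delta))$, defect $4\delta$ and width $O(N/\delta)$.*

The proof, in Appendix B.1, is a locally computable version of the decomposition of a flow into paths (Ford and Fulkerson, 1962). It recycles the randomness of the chain, in the spirit of bits-back coding (Frey and Hinton, 1997; Townsend et al., 2019).

### 2.3 Removing the multiple trajectories

In a tree with exact flows, every edge on the way to $x$ carries at least $R(x)$. We measure how far a GFlowNet is from having this property.

**Definition 2.4 (Dilution).** The dilution of a trajectory $\tau$ terminating at $x$ is $R(x)/\min_{e\in\tau}F(e)$. A GFlowNet of defect $\delta$ has *dilution* $\rho\ge1$ if the probability of terminating with dilution greater than $\rho$ is at most $\delta$.

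Dilution can be estimated from sampled trajectories, without knowing $Z$. It can be small even when each object has infinitely many trajectories. For example, if the target is uniform and the graph has $a|\mathcal X|$ edges, Lemma 2.2 gives dilution at most $a/\delta$.

> **Theorem 2.5.** *Consider a GFlowNet, possibly with cycles, of size $\sigma$, length $L$, defect $\delta\in(0,1/2]$ and dilution $\rho$. The same target has a tree of defect $9\delta$, length $O(\sigma+\log(1/\delta))$ and size*
> $$\sqrt\rho\cdot\mathrm{poly}(\sigma,L,1/\delta).$$
> *The new network uses the original one only as a black box.*

To obtain a tree we must keep one route to each object, and this route must be computable both from $s_0$ and from the object. A search from one end would cost about $\rho$. We instead mark about a $1/\sqrt\rho$ fraction of the routes at each end, and keep those marked at both. The proof is in Appendix B.2.

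Say that a class of GFlowNets *represents* a sequence of targets $(\pi_n)$ if, for every $n$ and $\delta$, it has a member for $\pi_n$ of defect $\delta$ whose size and length are $\mathrm{poly}(n,1/\delta)$.

**Corollary 2.6.** *General and acyclic GFlowNets represent the same sequences. Trees represent exactly the sequences represented by GFlowNets of dilution $\mathrm{poly}(n,1/\delta)$.*

## 3 Generative Flow Networks with no compact tree

### 3.1 Existing comparisons between generative models

Lin et al. (2021) showed, under complexity assumptions, that efficiently computable rewards can have intractable left-to-right conditionals. Limitations of particular policy architectures have also been studied for GFlowNets (da Silva et al., 2026). These results fix the ordering or the architecture. We need a bound that holds for every state space.

The closest earlier work concerns compression. Wee (2004) constructed oracles relative to which samplable distributions of low entropy cannot be compressed efficiently. Since autoregressive models compress, these targets are hard for trees. This does not give a separation from GFlowNets, because a sampler need not come with flows or a backward policy. Agrikola et al. (2020) relate deterministic encodings to compression and randomized encodings to invertible sampling. In their terminology, our target is perfectly invertibly samplable and yet incompressible.

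Some restriction on the model is needed with present techniques. If $\#\mathsf P$ had polynomial-size circuits, every efficiently computable reward would have compact left-to-right flows.

### 3.2 Construction over sets

Fix $k,m\ge1$ and $n\ge2k$. Choose uniformly a set $\mathcal X\subset\{0,1\}^n$ of $2^k$ strings, and then a bijection
$$\varphi:\{0,1\}^{k+m}\to\mathcal X\times\{0,1\}^m .$$
The target is uniform on $\mathcal X$. A *forward query* $r$ returns $\varphi(r)$. A *backward query* $(x,u)$ returns $\varphi^{-1}(x,u)$ if $x\in\mathcal X$, and a failure symbol otherwise. All networks may contain gates for both queries. Sets that admit an efficient parametrization after adding free coordinates were used for amortized compression by van Dijk and Woodruff (2004). Ours is a random instance of that situation.

We use the standard environment in which a state is a set and an action adds one element. A *register* of $\ell$ bits consists of $\ell$ pairs of elements. To *write* a string, add one element of each pair, from left to right. To *erase* it, add the remaining elements, from left to right.

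Take three registers, of $k+m$, $n$ and $m$ bits. For each $r$, with $\varphi(r)=(x,u)$, send one unit of flow along the following trajectory:

1. Write $r$ in the first register.
2. Write $x$ in the second register and $u$ in the third.
3. Erase the first register.
4. Erase the third register, and terminate.

The final set depends only on $x$, and we identify it with $x$. Its reward is $2^m$. The defect is zero, since the flow is a sum of trajectories.

The cardinality of a state determines its phase. After $i$ steps of phase 1 its flow is $2^{k+m-i}$. In phases 2 and 3 it contains $r$ or $(x,u)$, so one query gives the only trajectory that can pass through it. After $i$ steps of phase 4 its flow is $2^i$, and one query checks that $x\in\mathcal X$.

This acyclic GFlowNet therefore has size $\mathrm{poly}(n+m)$, length $O(n+m)$, width $O((n+m)2^{k+m})$ and dilution $2^m$. Each call to its network or its reward can be answered with $O(1)$ queries.

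### 3.3 Optimality of the square root

> **Theorem 3.1.** *For at least three quarters of the choices of $\varphi$, every GFlowNet for the uniform distribution on $\mathcal X$, on any state space, with size $\sigma$, length $L$ and defect $1/8$, satisfies the following.*
>
> *(i) If it is a tree, then*
> $$\sigma L\ \ge\ \frac{c}{k+m}\,2^{\min(m,k)/2}.$$
> *(ii) If it has width $N$, with or without cycles, then*
> $$\sigma L\ \ge\ \frac{c}{k+m}\,\min\Big\{\sqrt{2^{k+m}/N},\ 2^{k/2}\Big\}.$$

The proof is in Appendix B.3. The competing network is chosen after $\varphi$, so any amount of training is allowed.

For $m\le k$ and $n=2k$, part (i) gives the lower bound $\sqrt\rho/\mathrm{poly}(k)$, which matches Theorem 2.5. Part (ii) gives a hierarchy in the size of the state graph. With $m=k^{10}$ and $n=2k$, an object is described by $2k$ bits and a polynomial-size GFlowNet exists. Nevertheless, every GFlowNet of polynomial size and length needs more than $2^{k^{10}}$ edges when $k$ is large.

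The same argument shows that the initial overhead of bits-back coding cannot be removed in general.

**Corollary 3.2.** *Let $m\ge k$ and $n=k+m$. Any $t$ objects can be encoded together in $tk+m$ bits, with $t$ queries for encoding and $t$ for decoding. However, for at least three quarters of the choices of $\varphi$, every encoder and decoder of size at most $2^{k/4}$ that use $m$-bit codewords for single objects recover only an $O(k2^{-k/2})$ fraction of $\mathcal X$.*

## 4 Comparison with Markov chain Monte Carlo methods

Deleu and Bengio (2023) suggest that intermediate states help a GFlowNet move between modes. One might hope to obtain the same benefit by learning a proposal on the sample space. The targets above rule this out, even when the proposal can call the GFlowNet's network.

Call a proposal $Q(x,\cdot)$ *explicit, of size $\sigma$,* if it is determined by the output of a circuit of size $\sigma$ on input $x$, through a fixed rule that does not involve $\varphi$. The output may be a table of logits, or the weights of another generative model.

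**Proposition 4.1.** *Let $m=k$ and $n=2k$. For at least three quarters of the choices of $\varphi$, every Metropolis–Hastings chain with an explicit proposal of size at most $2^{k/4}$ changes state with probability $O(k2^{-k/2})$ per step at stationarity.*

The proposition does not apply to MCMC methods with auxiliary variables, which can simulate the GFlowNet itself. Table 1 summarizes the comparison.

*Table 1: Costs on the target of Section 3.2 with $m=k$ and $n=2k$, up to factors polynomial in $k$.*

| Sampler | Cost |
|---|---|
| Metropolis–Hastings with an explicit proposal | size above $2^{k/4}$, or $2^{k/2}$ steps per move |
| Best tree, on any state space | $\sigma L=2^{k/2}$ |
| Any GFlowNet of width $2^{3k/2}$ | $\sigma L\ge2^{k/4}$ |
| GFlowNet of Section 3.2, of width $2^{2k}$ | polynomial |

Theorem 2.3 changes the state space. Whether cycles can always be removed at polynomial cost while keeping the original directed graph is left open.

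## References

T. Agrikola, G. Couteau, Y. Ishai, S. Jarecki, and A. Sahai. On pseudorandom encodings. *TCC*, 2020.

E. Bengio, M. Jain, M. Korablyov, D. Precup, and Y. Bengio. Flow network based generative models for non-iterative diverse candidate generation. *NeurIPS*, 2021.

L. Brunswic. Universality and convergence of generative flows. arXiv:2610.05490, 2026.

L. Brunswic et al. A theory of non-acyclic generative flow networks. *AAAI*, 2024.

S. Coretti, Y. Dodis, and S. Guo. Non-uniform bounds in the random-permutation, ideal-cipher, and generic-group models. *CRYPTO*, 2018.

T. da Silva, E. S. Whitammer, and S. Lahlou. Path-dependent discrete amortized inference. arXiv:2608.08644, 2026.

T. Deleu and Y. Bengio. Generative Flow Networks: a Markov chain perspective. arXiv:2307.01422, 2023.

L. R. Ford and D. R. Fulkerson. *Flows in Networks*. Princeton University Press, 1962.

B. J. Frey and G. E. Hinton. Efficient stochastic source coding and an application to a Bayesian network source model. *The Computer Journal*, 1997.

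M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.

C.-C. Lin, A. Jaech, X. Li, M. R. Gormley, and J. Eisner. Limitations of autoregressive models and their alternatives. *NAACL*, 2021.

N. Morozov, I. Maksimov, D. Tiapkin, and S. Samsonov. Revisiting non-acyclic GFlowNets in discrete environments. *ICML*, 2025.

J. Townsend, T. Bird, and D. Barber. Practical lossless compression with latent variables using bits back coding. *ICLR*, 2019.

D. Unruh. Random oracles and auxiliary input. *CRYPTO*, 2007.

L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 1986.

M. van Dijk and D. Woodruff. Asymptotically optimal communication for torus-based cryptography. *CRYPTO*, 2004.

H. Wee. On pseudoentropy versus compressibility. *CCC*, 2004.

# Appendix

## A Conditioning on trained parameters

We recall the presampling principle of Unruh (2007) and Coretti et al. (2018), in the partition form of Göös et al. (2017).

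Let $K=2^k$, and fix a set $I$ of $K$ strings in $\{0,1\}^n$. Draw independently a uniform permutation $\lambda$ of $\{0,1\}^n$ and a uniform bijection $\psi:\{0,1\}^{k+m}\to I\times\{0,1\}^m$. Set $\mathcal X=\lambda(I)$, and $\varphi(r)=(\lambda(i),u)$ when $\psi(r)=(i,u)$. This gives the law of Section 3.2.

An *entry* is an argument–value pair of $\lambda$ or $\psi$. A *lookup* reveals an entry from either side. Each query takes at most two lookups.

**Lemma A.1.** *Let $\theta$ be a function of $(\lambda,\psi)$ with at most $2^B$ values, and let $t\ge1$. Outside an event of probability at most $2^{-k}$, the pairs $(\lambda,\psi)$ can be partitioned into cells with the following properties. On each cell, $\theta$ is constant and a set $\omega$ of at most $t(B+k)$ entries is fixed. Every event decided by a randomized algorithm with $t$ lookups is at most twice as likely given the cell as given $\omega$.*

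*Proof.* Start with a level set $V$ of $\theta$. While $\mathbb P(V)>2^{-B-k}$, choose a consistent set of entries $\omega$ maximizing $2^{-|\omega|/t}\,\mathbb P(V\mid\omega)$. Remove from $V$ the cell on which $\omega$ holds.

Comparison with the empty set gives $|\omega|\le t(B+k)$. For a set $\omega'$ of at most $t$ entries consistent with $\omega$, maximality gives
$$\mathbb P(\omega'\mid V,\omega)=\frac{\mathbb P(V\mid\omega\cup\omega')}{\mathbb P(V\mid\omega)}\,\mathbb P(\omega'\mid\omega)\le2\,\mathbb P(\omega'\mid\omega).$$
For fixed coins, an event decided with $t$ lookups is a disjoint union of such events $\omega'$. The remainders of all level sets have total probability at most $2^{-k}$. ∎

## B Proofs

We write $f(e)=F(e)/Z$. A GFlowNet of size $\sigma$ has at most $2^\sigma$ states, and its edge flows are below $2^\sigma$. In the upper bounds we may therefore assume $N\le4^\sigma$ and $\rho\le2^\sigma$, and store $Z$ in the new network.

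### B.1 Acyclic GFlowNets

*Proof of Lemma 2.2.* Suppose the bound on traversals holds for the first $t$ steps. Then the expected number of visits to $s$ up to time $t$ is at most $F_{\rm in}(s)/Z$. This includes the single initial visit to $s_0$, since $F_{\rm in}(s_0)=Z$. Multiplying by $P_F(s,s')$ gives the bound for $t+1$ steps, so it holds for all $t$.

Summing over edges bounds the length, and the edge $x\to s_0$ gives $P_F^\top(x)\le\pi(x)$. The probability of aborting at $s$ is at most $(F_{\rm in}(s)-F_{\rm out}(s))_+/Z$. ∎

**Tokens.** Given an integer $M$, place $\nu(e)=\lfloor Mf(e)\rfloor$ *tokens* on each edge $e$. At each state, number the incoming tokens consecutively from zero, in the order in which the network lists the edges. Do the same for the outgoing tokens. At $s_0$, replace the incoming tokens by $M$ *seeds*, numbered by $[M]$.

A *code with $M$ seeds* is a pair of algorithms $(D,E)$. The algorithm $D$ maps some seeds injectively to pairs $(x,w)$ with $0\le w<\lfloor M\pi(x)\rfloor$, and fails on the others. The algorithm $E$ computes the inverse map, and fails outside the image. The *error* is the fraction of seeds on which $D$ fails.

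**Lemma B.1.** *Under the assumptions of Theorem 2.3, for every $M\ge N/\delta$ there is a code with $M$ seeds and error at most $4\delta$, whose algorithms call the network at most $L/\delta+1$ times.*

*Proof.* At each state, link the incoming and outgoing tokens that have the same number. Starting from a seed, follow the links until reaching a token on an edge $x\to s_0$, or one with no successor. The successor map is injective and seeds have no predecessors. These paths are therefore disjoint and never repeat a token.

The total rounding loss is
$$\sum_e\big(Mf(e)-\nu(e)\big)\le N+\delta M\le2\delta M.$$
The number of incoming tokens or seeds without a successor at $s$ is at most $M(F_{\rm in}(s)-F_{\rm out}(s))_+/Z$, plus the rounding loss on the edges leaving $s$. Hence at most $3\delta M$ paths stop prematurely. There are at most $LM$ tokens, so at most $\delta M$ paths contain more than $L/\delta$ tokens.

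Let $D$ fail on these two kinds of paths, and otherwise return $(x,w)$ when the path ends on token $w$ of $x\to s_0$. Let $E$ follow the links backward, with the same cutoff. Each link is computed in either direction with one call. ∎

*Proof of Theorem 2.3.* Take the code with $M=\lceil N/\delta\rceil$ seeds. From $s_0$, split the interval $[M]$ by a balanced binary tree. For each $x$ with $M\pi(x)\ge1$, merge the pairs $(x,w)$, $w<\lfloor M\pi(x)\rfloor$, by a balanced binary tree directed toward its root $x$. An edge of either tree carries $Z/M$ times the number of leaves it serves. Join each successful seed $z$ to $D(z)$ with flow $Z/M$, and keep the edges $x\to s_0$.

The graph is acyclic, of length $O(\log M)$. Its edges and flows are computed from $D$, $E$ and $R$, and multiplying all flows by $M$ makes them integers. Incoming flow exceeds outgoing flow only at failed seeds, so the defect is at most $4\delta$.

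The objects with $M\pi(x)<1$ have total mass at most $4\delta$, since $D$ never returns them. Apart from their terminating edges, there are at most $6M$ edges. ∎

### B.2 Trees

*Proof of Theorem 2.5.* Let $T$ be the smallest power of two with $T\ge L/\delta$. Let $b$ be the smallest power of two with $b^2\ge4\rho T$, so that $4\le b\le4\sqrt{\rho T}$.

Call a trajectory *regular* if it terminates within $T$ steps with dilution at most $\rho$. By Lemma 2.2, this has probability at least $1-3\delta$. Call $x$ *good* if the regular trajectories ending at $x$ have probability at least $\pi(x)/2$. Since $P_F^\top\le\pi$, the other objects have mass at most $6\delta$.

Put $x$ in *class* $j\ge0$ if $2^{-j-1}<\pi(x)\le2^{-j}$. The classes beyond $J=\lceil\sigma+\log_2(1/\delta)\rceil$ have mass at most $\delta$, and we discard them.

**Step 1: reversible routes.** Fix a class $j\le J$, and place tokens with $M=2^jb^2$. Let $\nu(s)$ be the larger of the numbers of incoming and outgoing tokens at $s$. Draw $\vartheta_1,\dots,\vartheta_T$ independently and uniformly from $[0,1)$.

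At step $t$, send incoming token $a$ at $s$ to outgoing token
$$\big(a+\lfloor\vartheta_t\,\nu(s)\rfloor\big)\bmod\nu(s),$$
and stop if that token does not exist. For each $t$ this map is injective, and one call computes it in either direction.

A *route* is a path from a seed that reaches an edge $x\to s_0$ within $T$ steps. Its *slot* is the triple $(x,t,w)$ recording its object, arrival time and final token. Distinct routes have distinct slots, and a route can be traced from either its seed or its slot with $O(T)$ calls. We keep only routes ending in class $j$. For these $w<b^2$, so we allot $Tb^2$ slots to each object.

From a fixed seed, the outgoing number at each step is uniform given the past. The path thus takes $e=(s\to s')$ with probability
$$\frac{\nu(e)}{\nu(s)}\ge\frac{\nu(e)}{Mf(e)}\,P_F(s,s').$$
On a regular trajectory ending at $x$ in class $j$, every edge has $Mf(e)\ge M\pi(x)/\rho\ge2T$. The product of the factors $\nu(e)/(Mf(e))$ is then at least $(1-\frac1{2T})^T\ge\frac12$. For every good $x$ in class $j$, it follows that
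$$\mathbb E[\text{number of routes ending at }x]\ge M\pi(x)/4\ge b^2/8.\tag{B.1}$$

**Step 2: isolating one route.** We apply the isolation idea of Valiant and Vazirani (1986) at both ends. Divide the seeds into consecutive blocks of $b$, and the slots of each object into blocks of $4Tb$. Mark one uniform element in each block, using two independent, pairwise independent hash functions, one for seed blocks and one for slot blocks. Random affine maps over $\mathbb F_2$ suffice.

A route is *selected* if its seed and its slot are both marked. Given the routes, each is selected with probability $p=1/(4Tb^2)$. Two distinct routes are both selected with probability at most $p^2$.

Divide the seeds also into $2^j$ consecutive *groups* of $b^2$. Say that $x$ *wins* a group if exactly one route ending at $x$ is selected, its seed lies in that group, and no other route from that group is selected. Each route has at most $b^2+Tb^2\le1/(2p)$ competitors. It is therefore selected without any of them with probability at least $p/2$. These events are disjoint for routes ending at the same object. By (B.1), a good $x$ wins a group with probability at least
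$$\frac{b^2}{8}\cdot\frac p2=\frac1{64T}.$$

For each class, run $H=\lceil64T\ln(1/\delta)\rceil$ independent trials of Steps 1 and 2. The good objects in these classes that never win have expected mass at most $\delta$. Fix random choices achieving this bound. Each $\vartheta_t$ can be replaced by the largest fraction of denominator at most $ML$ not exceeding it, which changes no route. All choices then have polynomial description length.

The *name* of $x$ is $(j,i,g)$, where $j$ is its class, $i$ is the first trial it wins, and $g\in\{0,1\}^j$ is the group won. Names are distinct, and unnamed objects have mass at most $8\delta$.

To decide whether $x$ wins a trial, trace its $b/4$ marked slots backward. If exactly one gives a selected route, trace the $b$ marked seeds of its group forward. Conversely, given a triple $(j,i,g)$, trace the marked seeds of that group. If exactly one route is selected, compute the name of its object and compare it with the triple. Both operations take $O(bTH)$ calls.

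**Step 3: flows on the tree of names.** Give $s_0$ a child for each pair $(j,i)$, and attach to it a complete binary tree of depth $j$. Join the leaf that names $x$ to $x$, with flow $R(x)$. Give this leaf weight $\pi(x)\le2^{-j}$, and give all other leaves weight zero. Let $G(v)$ be the total weight below a node $v$. With flow $ZG(v)$ entering each $v$, the defect would equal the unnamed mass.

Draw $A$ independent uniform strings of $J$ bits. For a node $v$ at height $h$, use their first $h$ bits to choose $A$ leaves below $v$. Let $\widehat G(v)$ be $2^h$ times the average weight of these leaves. Then
$$\mathbb E\,|\widehat G(v)-G(v)|\le2^{h-j}/\sqrt A.$$
Each level of each binary tree contributes at most $1/\sqrt A$ to the total expected error. With $A=\lceil((J+1)^2H/\delta)^2\rceil$, we can fix the strings so that $\sum_v|\widehat G(v)-G(v)|\le\delta$.

Use the flows $Z\widehat G(v)$, and multiply all flows by $A$ to make them integers. The defect is at most $9\delta$ and the length is $O(J)$. The new network has size $b\cdot\mathrm{poly}(\sigma,L,1/\delta)$. ∎

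*Proof of Corollary 2.6.* Given Theorems 2.3 and 2.5, it remains to bound the dilution of a tree. By Lemma 2.2, every edge on the unique trajectory to $x$ has $f(e)\ge P_F^\top(x)$. The objects with $P_F^\top(x)<\pi(x)/2$ are sampled with probability at most $\sum_x(\pi(x)-P_F^\top(x))\le\delta$. A tree therefore has dilution $2$. ∎

### B.3 Lower bounds

We use the notation of Appendix A. An algorithm *finds* $x$ if the first of its queries that involves $x$, in the argument or the answer, is a forward query. Given a set of entries $\omega$, call $\lambda(i)$ *exposed* if $i\in I$ occurs in $\omega$, either as an argument of $\lambda$ or in a value of $\psi$. At most $|\omega|$ objects are exposed.

**Lemma B.2.** *Condition on a set of entries $\omega$ with $|\omega|+2q+2\le K/2$. Suppose that every algorithm below makes at most $q\ge1$ queries.*

*(a) Give a randomized algorithm either no input or a uniform object of $\mathcal X$. The probability that it outputs an unexposed object, different from its input, that it has not found is at most $4qK/2^n$.*

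*(b) Let $(\mathsf A_z)_{z\in\mathcal Z}$ be deterministic algorithms, where $|\mathcal Z|\le M$ and $\mathcal Z$ may depend on $\lambda$. A randomized algorithm $\mathsf B$ receives a uniform $x\in\mathcal X$ and outputs $z$. The probability that $x$ is unexposed, $z\in\mathcal Z$ and $\mathsf A_z$ finds $x$ is at most*
$$\frac{4q}{K}+\frac{4Mq^2}{2^{k+m}}.$$

*Proof.* (a) Treat the output as one more backward query. The event requires a backward query on a string whose preimage under $\lambda$ is still unrevealed and turns out to lie in $I$. Each of the $q+1$ attempts succeeds with probability at most $K/(2^n-|\omega|-q-1)\le2K/2^n$.

(b) Condition on $\lambda$, on an unexposed $x=\lambda(i)$, and on the coins of $\mathsf B$. Run $\mathsf B$ and then $\mathsf A_z$. Call a query *new* if its entry of $\psi$ is neither in $\omega$ nor previously revealed. A new forward query returns $x$ with probability at most $2^m/(2^{k+m}-|\omega|-2q)\le2/K$. Over both runs, this happens with probability at most $4q/K$.

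Suppose it does not happen, and $\mathsf A_z$ finds $x$ by querying $r$. The entry of $r$ was then first revealed by a backward query. By the definition of finding, that query was made by $\mathsf B$. It thus suffices to bound, for each $t\le q$, the following event $\mathcal E_t$: query $t$ of $\mathsf B$ is a new backward query $(x,u)$, and its answer $r$ is the query by which *some* $\mathsf A_z$, $z\in\mathcal Z$, finds $x$.

Condition on a history after which query $t$ is such a backward query. Let $U$ be the set of unrevealed arguments of $\psi$, so that $|U|\ge2^{k+m-1}$. Write $r=\psi^{-1}(i,u)$. Draw $r'$ uniformly from $U$, and obtain $\psi'$ from $\psi$ by exchanging the values at $r$ and $r'$. The map $(\psi,r')\mapsto(\psi',r)$ is an involution, so it preserves the uniform law. In particular, $r$ is uniform on $U$ and independent of $\psi'$.

Let $\mathcal Q(\psi')$ be the set of all forward queries made by the algorithms $\mathsf A_z$, $z\in\mathcal Z$, when run with $\psi'$. It has at most $Mq$ elements, and hence
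$$\mathbb P\big(r\in\mathcal Q(\psi')\big)\le Mq/|U|.$$

On $\mathcal E_t$, fix the first $z$ witnessing the event. Before querying $r$, the algorithm $\mathsf A_z$ reads fewer than $q$ entries of $\psi$, and the entry of $r$ is not among them. With probability at least $1-q/|U|\ge1/2$, neither is the entry of $r'$. In that case the run with $\psi'$ is identical up to the query $r$, so $r\in\mathcal Q(\psi')$. Therefore $\mathbb P(\mathcal E_t)\le2Mq/|U|\le4Mq/2^{k+m}$. Summing over $t$ completes the proof. ∎

**Proposition B.3.** *Fix $M,W\ge1$ and a family of at most $2^B$ pairs $(D,E)$ of deterministic algorithms, each making at most $q\ge1$ queries. Call $(x,w)\in\mathcal X\times[W]$ matched if $E(x,w)\in[M]$ and $D(E(x,w))=(x,w)$. Let $v(\varphi)$ be the largest matched fraction achieved by a pair in the family. Then*
$$\mathbb E\,v\le C\left(\frac{Mq^2}{2^{k+m}}+\frac{Mq}{W2^n}+\frac{(B+k)q}{K}\right).$$

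*Proof.* Apply Lemma A.1 with $t=6q$, taking $\theta$ to be a best pair. Then $|\omega|\le6q(B+k)$. We may assume the condition of Lemma B.2, since otherwise the bound is trivial. Both experiments in that lemma, applied to $D$ and $E$, use at most $t$ lookups. Their bounds therefore hold on each cell, up to a factor of two.

On a cell, a matched element $(x,w)$ with seed $z=E(x,w)$ is of one of three kinds.

- The object $x$ is exposed. These elements form a fraction at most $|\omega|/K$.
- The object is unexposed and $D(z)$ finds it. Apply part (b) with $\mathsf A_z=D(z)$, where $\mathsf B$ runs $E$ with a uniform $w$. The expected fraction is at most $8q/K+8Mq^2/2^{k+m}$.
- The object is unexposed and $D(z)$ does not find it. By part (a), applied to $D$ on a uniform seed, the expected number of such seeds is at most $8MqK/2^n$. Distinct matched elements have distinct seeds, so the expected fraction is at most $8Mq/(W2^n)$.

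The event outside the cells adds at most $1/K$. ∎

**Lemma B.4.** *A tree of length $L$ and defect $1/8$ for the uniform target has a code with $4K$ seeds and error at most $1/2$, whose algorithms call the network at most $18L$ times.*

*Proof.* Let $\mu(x)$ be the probability of terminating at $x$ within $8L$ steps. By Lemma 2.2, $\mu(x)\le1/K$ and $\sum_x\mu(x)\ge3/4$.

Use arithmetic coding: assign $[0,1)$ to $s_0$, and subdivide the interval of each state according to $P_F$. This gives each $x$ an interval of length $\mu(x)$. The interval can be computed from $x$ by following its parents to $s_0$ and descending again. Conversely, $x$ can be computed from any point of the interval by descending.

Match the points $z/(4K)$ in this interval, in order, with $(x,0),(x,1),\dots$. There are at most $4$ such points and at least $4K\mu(x)-1$. At least $3K-K=2K$ seeds are therefore matched. ∎

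*Proof of Theorem 3.1.* For each $\ell\in\{k,\dots,k+m\}$, set
$$M=2^\ell,\qquad W=2^{\ell-k},\qquad q_\ell=\frac{c_0}{k+m}\min\big\{2^{(k+m-\ell)/2},\,2^{k/2}\big\},$$
where $c_0\le1$ is a small constant. For those $\ell$ with $q_\ell\ge1$, apply the procedures of Lemmas B.1 and B.4 to all circuits of size at most $q_\ell$, all values of $Z$ below $4^{q_\ell}$, and all integer cutoffs up to $q_\ell$. Stop any run that attempts more than $q_\ell$ queries. This family does not depend on $\varphi$, and has at most $2^B$ members with $B=O(kq_\ell)$.

Since $n\ge2k$, Proposition B.3 gives $\mathbb E\,v\le Cc_0/(k+m)$. By Markov's inequality and a union bound over $\ell$, we can choose $c_0$ so that, with probability at least $3/4$, we have $v<1/2$ for every such $\ell$. Fix a $\varphi$ with this property.

A code with $2^\ell$ seeds and error at most $1/2$ must have $\ell\ge k$, and it matches at least half of $\mathcal X\times[2^{\ell-k}]$. A tree gives such a code with $\ell=k+2$, by Lemma B.4. A GFlowNet of width $N$ gives one with $8N\le2^\ell<16N$, by Lemma B.1. In both cases the code makes at most $18\sigma L$ queries.

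If $\ell\le k+m$, this code cannot belong to the family, so $18\sigma L>q_\ell$. This proves both bounds. If $\ell>k+m$, they follow from $\sigma L\ge1$ for a small enough $c$. ∎

*Proof of Corollary 3.2.* Start with $u_0=0^m$. For $i=1,\dots,t$, split $\varphi^{-1}(x_i,u_{i-1})$ into a $k$-bit string $y_i$ and an $m$-bit string $u_i$. Store $y_1,\dots,y_t,u_t$, and decode with $\varphi$ in reverse order.

For single objects, apply Proposition B.3 with $M=2^m$, $W=1$, $q=2^{k/4}$ and $B=O(kq)$. It gives $\mathbb E\,v=O(k2^{-k/2})$, and Markov's inequality concludes. ∎

*Proof of Proposition 4.1.* Let $q=2^{k/4}$ and $B=O(kq)$. Apply Lemma A.1 with $t=6q$, taking $\theta$ to be a circuit that maximizes the probability of moving. We may assume that $k$ is large enough for Lemma B.2 to apply. On a cell, write $\mathsf A_x$ for this circuit run on $x$. The stationary probability of a move from $x$ to $x'\ne x$ is
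$$\Gamma(x,x')=\min\{\pi(x)Q(x,x'),\ \pi(x')Q(x',x)\}.$$

Moves with $x'$ exposed have mass at most $|\omega|/K$. Moves with $x'$ unexposed and not found by $\mathsf A_x$ have expected mass at most $8qK/2^n$, by Lemma B.2(a) applied to the algorithm that samples from $Q(x,\cdot)$.

By symmetry of $\Gamma$, the remaining moves have the same mass as those in which $x$ is unexposed and found by $\mathsf A_{x'}$. Apply Lemma B.2(b) with $\mathcal Z=\mathcal X$, where $\mathsf B$ samples from $Q(x,\cdot)$. Their expected mass is at most $8q/K+8q^2/2^m$.

Including the event outside the cells, the total is $O(k2^{-k/2})$ in expectation over $\varphi$. Markov's inequality completes the proof. ∎
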